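# All or nothing: state-space minimization of random Kripke structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checkers often shrink a state space by merging equivalent states. We ask how much this gains on Lopuhaä-Zwakenberg's random Kripke structures, which have $n$ states and transition probability $c\log n/n$ for a fixed $c>1$. Our results hold with probability tending to 1.

For bisimulation we find a gap. For every labeling, even one chosen after the transitions are drawn, the quotient has either all $n$ states or at most $(1+o(1))c\log n/\log\log n$, and this bound is asymptotically sharp. Under the model's own random labeling, with a fixed set $A$ of atomic propositions, the quotient has exactly $2^{|A|}$ or exactly $n$ states, and we determine the limit probability of both cases for every $c>1$. Under the same random labeling, simulation equivalence and stuttering equivalence leave only a bounded number of states.

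## 1 Introduction

**State-space minimization.** A standard response to state-space explosion is to replace a Kripke structure (KS) by its quotient under an equivalence that preserves the logic of interest. Bisimulation preserves CTL\*, simulation equivalence preserves its universal fragment, and stuttering equivalence preserves its fragment without $\mathsf X$ [1,4]. Computing a quotient is expensive, so one would like to know in advance whether it will be small.

**Random Kripke structures.** Lopuhaä-Zwakenberg [12] proposes a random model $\mathbb K$ of large KSs. Its average degree $c\log n$ is derived from parallel composition and compared with benchmark data. One motivation for the model is to understand heuristics such as state merging. The results of [12], however, concern one LTL or CTL formula at a time, whereas a quotient must respect all formulas at once. Moreover, atomic propositions are in practice chosen by someone who knows the system, and they need not look random. This leads to the following question.

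**Question.** *How many states of $\mathbb K$ survive minimization, and which answers are possible if the labeling may be chosen freely?*

**Existing work.** Minimization is well understood for random *deterministic* automata [2,3], and recently for random Moore automata [5]. There, two states can be compared by following the same word from both. In a KS, any successor of one state may be matched with any successor of the other.

The closest results concern *colour refinement*, the variant of bisimulation that counts the neighbours in each class. It separates all vertices of an Erdős–Rényi graph above the connectivity threshold [8]. Isaev, Makai, McKay, Prałat, Tan and Zhukovskii [10] show that on random regular graphs of large degree it does so from every nontrivial initial colouring. Bisimulation cannot count, and the corresponding statement for it is false. Rybicki, Verbitsky and Zhukovskii [13] separate all vertices using sets instead of multisets, but they start from the vertex degrees and assume average degree at least $n^{\varepsilon}$.

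Bisimulation equivalences of graphs are also known as role colourings [6]. Partitions into sets that every vertex has a neighbour in are examples. For the closely related domatic partitions, Feige, Halldórsson, Kortsarz and Srinivasan [7] obtain about $\delta/\log\Delta$ parts in graphs of minimum degree $\delta$ and maximum degree $\Delta$. We know of no earlier result that bounds *all* bisimulation equivalences of a sparse random digraph.

**Contributions.** We answer the question for bisimulation, and under the random labeling we bound the quotients for the other two equivalences. Let $\varrho$ be the probability of a least likely label.

**Theorem 1 (Theorems 3–5 paraphrased).** *Fix $c>1$, the set $A$ of atomic propositions, and their probabilities. The following hold with probability tending to 1.*

1. *For every relabeling of $\mathbb K$, with any number of propositions, the bisimulation quotient has $n$ states or at most $(1+o(1))c\log n/\log\log n$. Every size up to $(1-o(1))c\log n/\log\log n$ occurs.*
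2. *For the random labeling, the bisimulation quotient has $2^{|A|}$ states if $c\varrho>1$, and $n$ states if $c\varrho<1$. If $c\varrho=1$, it has one of these two sizes.*
3. *For the random labeling, the numbers of simulation classes and stuttering classes are bounded independently of $n$.*

The condition $c\varrho>1$ is the hypothesis of the CTL 0-1 law in [12]. That law thus covers a regime in which $\mathbb K$ is bisimilar to a structure with $2^{|A|}$ states. For $c\varrho<1$, bisimulation merges nothing, while the two coarser equivalences still merge almost everything.

As in [10], we separate the states by first producing many sets of comparable size. Our main tool is a way of doing this without counting, which repeatedly squares the number of available sets. Where the main text gives only a sketch, the complete proof is in Appendix A.

## 2 Kripke structures

Let $A$ be a finite set. A *Kripke structure* $(V,E,I,\ell)$ consists of a digraph $(V,E)$, with loops allowed, in which every state has a successor; a nonempty set $I\subseteq V$ of initial states; and a labeling $\ell\colon V\to2^A$. For $S\subseteq A$ we put $V_S=\ell^{-1}(S)$. For $X\subseteq V$ we write
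$$\operatorname{Pre}(X)=\{x\in V: x\to x'\text{ for some }x'\in X\},\qquad \mu(X)=|X|/|V|,$$
and we call $\mu(X)$ the *density* of $X$.

**Definition 1.** Let $\mathcal P$ be a partition of $V$. A set is *closed* if it is a union of blocks of $\mathcal P$. The partition is *stable* if $\operatorname{Pre}(B)$ is closed for every block $B$. It is *discrete* if all its blocks are singletons.

In a stable partition, Boolean operations and $\operatorname{Pre}$ take closed sets to closed sets. The bisimilarity classes of a KS form the coarsest stable partition in which every $V_S$ is closed [1, Ch. 7]. They are the states of the *bisimulation quotient*.

Conversely, a stable partition becomes the bisimilarity partition once each block gets its own label. So the quotients of all relabelings of a KS correspond exactly to the stable partitions of its digraph.

## 3 Random Kripke structures

**Definition 2 ([12]).** Fix $c>1$, $r\in[0,1)$ and $\vec p\in(0,1)^A$, and let $d=c\log n$. The random labeled digraph $\mathbb D$ on $V=\{1,\dots,n\}$ is given by the following independent choices:

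- each of the $n^2$ transitions is present with probability $p_{\rm t}=d/n$;
- each state is initial with probability $n^{-r}$;
- each $a\in A$ holds at each state with probability $p_a$.

Conditioning $\mathbb D$ on being a KS gives $\mathbb K$.

Logarithms are natural, and *a.a.s.* means with probability tending to 1. A.a.s. $\mathbb D$ is a KS (see [12] or Lemma 1(a)), so we prove all statements for $\mathbb D$. We put
$$\varrho_S=\prod_{a\in S}p_a\prod_{a\in A\setminus S}(1-p_a),\qquad \varrho=\min_S\varrho_S,\qquad h=|\{S:\varrho_S=\varrho\}|.$$

Theorems 2 and 3 concern only the digraph. In these two theorems we allow any average degree $d=d(n)$ with
$$c\log n\le d\le n^{o(1)}\quad\text{for a fixed }c>1.\tag{1}$$

## 4 Behaviour under bisimulation

### 4.1 Arbitrary labelings

Our results on bisimulation rest on the fact that a single small class forces all classes to be singletons.

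**Theorem 2.** *Assume (1). A.a.s. every stable partition of $\mathbb K$ that has a nonempty closed set of density at most $d^{-20}$ is discrete.*

*Proof (Sketch).* From the small set we build four disjoint closed sets of nearly equal size. Given $m$ such sets, consider the states that have successors in exactly two of them. These states fall into $\binom m2$ new sets of nearly equal size. We iterate, always working with states whose incoming transitions have not yet been inspected. The failure probability is then small enough for a single union bound over the starting set.

Once there are $d^3$ sets, further applications of $\operatorname{Pre}$ make almost all blocks singletons. The remaining states would form a small subgraph of large minimum degree, and no such subgraph exists. ∎

Theorem 2 limits a non-discrete stable partition to $d^{20}$ blocks. The true limit is much lower.

**Theorem 3 (Gap theorem).** *Assume (1) and fix $\varepsilon\in(0,1)$. A.a.s. the following hold.*

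1. *Every stable partition of $\mathbb K$ is discrete or has at most $(1+\varepsilon)d/\log d$ blocks.*
2. *For every positive integer $k\le(1-\varepsilon)d/\log d$, there is a stable partition of $\mathbb K$ with exactly $k$ blocks.*

*Proof (Sketch).* States in one block have successors in the same blocks. If many blocks had density appreciably below $\log d/d$, then more combinations of successor blocks would occur than there are blocks. This gives the first statement. For the second, we colour the states so that every state has a successor of every colour. A random colouring almost achieves this, and we repair it with a matching. ∎

**Remark 1.** The upper bound also applies to richer models on the same digraph. A strong bisimulation equivalence for any assignment of action labels is a stable partition. So is a lumping of any Markov chain whose transitions of positive probability are those of $\mathbb K$.

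### 4.2 The random labeling

**Theorem 4.** *Let $d=c\log n$ with $c>1$. A.a.s. the bisimulation quotient of $\mathbb K$ has exactly $2^{|A|}$ or exactly $n$ states, and*
$$\lim_{n\to\infty}\mathbb P\big(\text{the quotient has }2^{|A|}\text{ states}\big)=\begin{cases}1&\text{if }c\varrho>1,\\ \mathrm e^{-h}&\text{if }c\varrho=1,\\ 0&\text{if }c\varrho<1.\end{cases}$$

*Proof.* Let $Z=V\setminus\bigcap_S\operatorname{Pre}(V_S)$ be the set of states that miss some label among their successors. We count $Z$ as in the analysis of $\mathsf{EX}a$ in [12].

A.a.s. $\big||V_S|-\varrho_Sn\big|\le n^{2/3}$ for all $S$. Condition on such a labeling. Then $(1-p_{\rm t})^{|V_S|}=(1+o(1))n^{-c\varrho_S}$, so the states lie in $Z$ independently, each with probability $(h+o(1))n^{-c\varrho}$. Hence $\mathbb P(Z=\varnothing)$ tends to the displayed limit. By Markov's inequality, a.a.s. $\mu(Z)\le d^{-20}$.

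If $Z=\varnothing$, then $\operatorname{Pre}(V_S)=V$ for all $S$, so the $2^{|A|}$ sets $V_S$ are the bisimilarity classes. If $Z\neq\varnothing$, then $Z$ is a nonempty closed set of the bisimilarity partition. Outside an event of probability $o(1)$, Theorem 2 then shows that this partition is discrete. ∎

**Example 1.** Let $A=\{a\}$ and $p_a=\frac12$. A.a.s. the quotient has $n$ states if $1<c<2$, and two states if $c>2$. At $c=2$ these outcomes have limit probabilities $1-\mathrm e^{-2}$ and $\mathrm e^{-2}$.

The collapse for $c\varrho>1$ is fragile.

**Corollary 1.** *For every $c>1$, a.a.s. adding a proposition that holds at exactly one state, no matter which, leaves no two distinct states of $\mathbb K$ bisimilar. If $r>0$, the same holds for a proposition that marks the initial states.*

*Proof.* Apply Theorem 2 to the marked set. For $0<r<1$, a.a.s. $0<\mu(I)\le d^{-20}$. ∎

## 5 Behaviour under simulation and stuttering

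A *simulation* is a relation $R$ on $V$ such that $xRy$ implies that $\ell(x)=\ell(y)$, and that every $x\to x'$ is matched by some $y\to y'$ with $x'Ry'$. Two states are *simulation equivalent* if each is related to the other by a simulation.

A *divergence-sensitive stutter bisimulation* is an equivalence relation $\approx$ such that $x\approx y$ implies the following:

- $\ell(x)=\ell(y)$;
- if $x\to x'\not\approx x$, then some finite path from $y$ stays in the class of $x$ until its last step, which enters the class of $x'$;
- if some infinite path from $x$ stays in the class of $x$, then so does some infinite path from $y$.

Two states are *stuttering equivalent* if such a relation relates them [1, Ch. 7].

**Theorem 5.** *There is a constant $C$, depending only on $A$ and $\vec p$, with the following property. For every $c>1$ and $d=c\log n$, a.a.s. $\mathbb K$ has at most $C$ simulation equivalence classes and at most $C$ stuttering equivalence classes.*

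*Proof (Sketch).* Call a state thin if it has few successors or few predecessors of some label. The non-thin states with a given label are equivalent in both senses. The thin states form components of bounded size, and there are only boundedly many types of such components. ∎

## 6 Conclusion

On $\mathbb K$, bisimulation minimization either leaves $O(\log n/\log\log n)$ states or achieves nothing, whatever the labeling. For the random labeling with $c\varrho<1$, passing to a coarser equivalence reduces the quotient from $n$ states to a bounded number.

The gap also identifies behaviour that the model does not capture. Consider a composition of $s$ identical components with $b\ge2$ states each that is invariant under permuting the components. Its orbits form a stable partition with $\binom{s+b-1}{b-1}=\Theta((\log n)^{b-1})$ blocks, which lies inside the gap. So no labeling of $\mathbb K$ reproduces these quotients. Product models such as that of [9] may be more suitable for studying symmetry reduction.

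We have not optimized the exponent 20 in Theorem 2, and its best value is open. It is also open whether Theorem 3 extends to polynomially large $d$.

## A Proofs

### A.1 Preliminaries

We assume (1) and take $n$ large. Thus $n\le \mathrm e^d$, and every fixed power of $d$ is $n^{o(1)}$. Implied constants are uniform over the sets and partitions considered. Put $\delta=d^{-1/3}$.

We use the Chernoff bounds [11, §2.1]. Let $\xi$ be a sum of independent indicators with mean $\lambda$. Then $\mathbb P(\xi\ge t\lambda)$ for $t\ge1$, and $\mathbb P(\xi\le t\lambda)$ for $0<t\le1$, are at most $\mathrm e^{-\lambda(t\log t-t+1)}$. In particular, for $0<\alpha\le1$ and $s>0$,
$$\mathbb P(|\xi-\lambda|>\alpha\lambda)\le2\mathrm e^{-\alpha^2\lambda/3},\qquad\mathbb P(\xi\le\lambda/2)\le \mathrm e^{-\lambda/8},\qquad\mathbb P(\xi\ge s)\le(\mathrm e\lambda/s)^s.$$

A *family* is a sequence $X_1,\dots,X_m$ of pairwise disjoint sets of states. Its *mass* is $M=\sum_i\mu(X_i)$. For given $m\le d^{20}$ and $M\ge d^{-22}$, the number of families is at most
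$$\binom n{Mn}m^{Mn}\le\exp(43Mn\log d).\tag{2}$$

The *pattern* of a state $x$ with respect to a family is $\{i:x\in\operatorname{Pre}(X_i)\}$. For a fixed family, the events $x\in\operatorname{Pre}(X_i)$ are independent over all pairs $(x,i)$. Their probabilities $u_i=1-(1-p_{\rm t})^{|X_i|}$ satisfy
$$1-\mathrm e^{-t_i}\le u_i\le t_i,\qquad\text{where }t_i=d\mu(X_i).$$
So for $t_i\le1$ we have $u_i\ge t_i/2$ and $u_i=t_i(1-O(t_i))$.

If a stable partition has $k$ blocks, then at most $k$ patterns occur for any family of closed sets, because states in one block have the same pattern.

**Lemma 1.**

(a) *There is a $\gamma=\gamma(c)\in(0,1)$ such that a.a.s. all in- and out-degrees lie in $[\gamma d,3d]$, and $\mu(\operatorname{Pre}(X))\ge\gamma\min(d\mu(X),1)$ for all $X$.*

(b) *A.a.s. any two distinct states have at most two common successors.*

(c) *For each $\eta>0$ there is a $\beta>0$ such that a.a.s. the following holds. If $X\ne\varnothing$ and every state of $X$ has at least $\eta d$ successors in $Y$, then $\mu(Y)>\beta\min(d\mu(X),1)$. In particular, if $Y=X$, then $\mu(X)>\beta$. The same holds for predecessors.*

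(d) *A.a.s. $\mu(\operatorname{Pre}(X))=(1+O(\delta))d\mu(X)$ for all $X$ with $d^{-22}\le\mu(X)\le d^{-2}$.*

*Proof.* (b) The expected number of pairs of states with three specified common successors is at most $n^5p_{\rm t}^6=d^6/n\to0$.

(c) Take $\beta\le\min(\eta/2,1)$, and consider a counterexample with $|X|=s$. Enlarging $Y$, we may assume $|Y|=\lfloor\beta\min(ds,n)\rfloor$. Put $t=\mu(Y)\le\beta$. There are at most $n^s\le\mathrm e^{ds}$ choices for $X$, and at most $(\mathrm e/t)^{|Y|}\le(\mathrm e/t)^{\eta ds/2}$ for $Y$. The number of transitions from $X$ to $Y$ has mean $tds$, so it reaches $\eta ds$ with probability at most $(\mathrm et/\eta)^{\eta ds}$. The product of these three bounds is
$$\big[\mathrm e\,(\mathrm e^3t/\eta^2)^{\eta/2}\big]^{ds},$$
which is at most $\mathrm e^{-ds}$ if $\beta$ is small enough. The sum over $s\ge1$ tends to 0. The statement for $Y=X$ follows because $\beta d>1$. Reversing all transitions gives the statements for predecessors.

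(a) Choose $\gamma_0\in(0,1)$ with $c(\gamma_0\log\gamma_0-\gamma_0+1)>1$. A given degree lies outside $[\gamma_0d,3d]$ with probability $o(1/n)$. Now apply (c) for predecessors, with $\eta=\gamma_0$ and $Y=\operatorname{Pre}(X)$, and put $\gamma=\min(\gamma_0,\beta)$.

(d) The size of $\operatorname{Pre}(X)$ is binomial with mean $(1+O(1/d))d|X|$. It deviates from its mean by more than a fraction $\delta$ with probability at most $2\exp(-d^{1/3}|X|/4)$. By (2), the sum over all $X$ in the stated range tends to 0. ∎

### A.2 Proof of Theorem 2

We measure how finely a partition divides the states as follows.

**Definition 3.** For positive reals $m$ and $M$, a partition is *$(m,M)$-split* if its blocks of density at most $M/m$ have total density at least $M$.

Decreasing $m$ weakens this property. Put $\kappa=(\gamma/3)^{20}$.

**Lemma 2.** *Assume the conclusion of Lemma 1(a), and let $\mathcal P$ be stable and $(m,M)$-split.*

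(i) *If $0<M'\le M$, then $\mathcal P$ is $(mM'/M,M')$-split.*

(ii) *If $M\le1/d$, then $\mathcal P$ is $(\gamma m/3,\gamma dM)$-split.*

(iii) *If $\nu\le1/d$ and $d^{-20}\le M\le d\nu$, then $\mathcal P$ is $(\kappa m,M')$-split for some $M'\in[\nu,d\nu]$.*

(iv) *If $m\ge2$, there is a family of $\lfloor m/2\rfloor$ closed sets with densities in $[M/m,2M/m]$. Its mass lies in $[M/4,M]$.*

*Proof.* Part (i) is immediate.

For (ii), consider the closed sets $\operatorname{Pre}(B)$, where $B$ ranges over the blocks of density at most $M/m$. By Lemma 1(a), each has density at most $3dM/m$, and their union has density at least $\gamma dM$.

For (iii), apply (ii) as long as the second parameter is below $\nu$. This happens at most 20 times, because $(\gamma d)^{20}d^{-20}>1/d$.

For (iv), gather blocks of density at most $M/m$ until their total density reaches $M/m$, and then start a new set. Each set uses density at most $2M/m$, so $\lfloor m/2\rfloor$ sets can be completed. Finally, $\lfloor m/2\rfloor\ge m/4$. ∎

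Theorem 2 is the combination of the following two propositions.

**Proposition 1.** *A.a.s. every stable partition with a nonempty closed set of density at most $d^{-20}$ is $(d^3,M)$-split for some $M\ge d^{-20}$.*

**Proposition 2.** *A.a.s. every stable partition that is $(d^3,M)$-split for some $M\ge d^{-20}$ is discrete.*

*Proof of Proposition 1.* Call $Z\subseteq V$ a *seed* if its density $z$ lies in $[d^{-21}/3,d^{-20}]$. By Lemma 1(a), applying $\operatorname{Pre}$ to a set of density below $d^{-21}/3$ multiplies its density by a factor in $[\gamma d,3d]$. So each partition in the statement has a closed seed.

It therefore suffices to show the following a.a.s. From every seed, Boolean operations and $\operatorname{Pre}$ produce a family of $m\ge2d^3$ sets, of mass $M\ge d^{-20}$, each of density at most $2M/m$.

*Exposure.* Fix a seed $Z$. To *expose* a set is to reveal all transitions into it. A set is *known* if it is determined by what has been revealed so far. We only expose known sets. Hence, given the history, the transitions into unexposed states are still independent, each with probability $p_{\rm t}$.

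Suppose we expose a known family $X_1,\dots,X_m$ consisting of unexposed states. For a known set $W$, the number of states of $W$ with pattern $J$ is then conditionally binomial, with mean
$$|W|\prod_{i\in J}u_i\prod_{i\notin J}(1-u_i).\tag{3}$$
Call such a count a *trial*. It *fails* if (3) is at least $nd^{-19}$ and the count deviates from (3) by more than a fraction $\delta$. A trial fails with probability at most $2\exp(-nd^{1/3-20}/3)$.

The procedure below is defined on every digraph and uses at most $d^7$ trials. By (2), there are at most $n\exp(43nd^{-20}\log d)$ seeds. So a.a.s. no trial fails for any seed. We analyze the procedure assuming this and the conclusion of Lemma 1(d).

*Phase 1: four sets of nearly equal size.* Put $L_0=Z$ and
$$L_{j+1}=\operatorname{Pre}(L_j)\setminus(L_0\cup\dots\cup L_j).$$
Expose the disjoint sets $L_0,\dots,L_{16}$ in order. By Lemma 1(d) and induction, $\mu(L_j)=(1+O(\delta))d^jz$ for $j\le16$. For $i=0,1,2,3$, let
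$$T_i=L_{13-i}\cap\operatorname{Pre}(L_{13+i}).$$
These sets are disjoint. The size of $T_i$ is a trial, made when $L_{13+i}$ is exposed, with $W=L_{13-i}$. Its conditional mean is $(1+O(\delta))\tau n$, where
$$\tau=d^{27}z^2\in[d^{-15}/9,\,d^{-13}].$$
Hence $\mu(T_i)=(1+O(\delta))\tau$.

*Phase 2: moving to unexposed states.* Let $s$ be the integer for which $w=d^s\tau$ satisfies $d^{-3}<4w\le d^{-2}$. Then $10\le s\le13$. For $j=0,\dots,s-1$ in turn, expose the four sets $\operatorname{Pre}^j(T_i)$. The sets $\operatorname{Pre}^s(T_i)$ are now known.

Apply Lemma 1(d) repeatedly to each $T_i$ and to their union. Each $\operatorname{Pre}^s(T_i)$ has density $(1+O(\delta))w$, and their union has density $(1+O(\delta))4w$. So the states lying in more than one of them have density $O(\delta w)$. The states exposed so far have density $O(d^{-4}+w/d)=O(w/d)$. Deleting both kinds of states leaves a known family of four sets of unexposed states, each of density $(1+O(\delta))w$.

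*Phase 3: squaring.* We maintain a known family of $m$ sets of unexposed states, together with a nominal density $w$. We start with the family from Phase 2 and stop as soon as $m\ge2d^3$.

In each round we expose the current family, and we let $W$ be the set of states that are still unexposed afterwards. This set is known before the exposure. The new family consists of the sets $\{x\in W: x\text{ has pattern }J\}$, for the following patterns $J$.

- If $mw\le d^{-3}$, we take all $J$ with $|J|=1$ and replace $(m,w)$ by $(m,dw)$. This is a *growth round*.
- If $mw>d^{-3}$, we take all $J$ with $|J|=2$ and replace $(m,w)$ by $\big(\binom m2,(dw)^2\big)$. This is a *squaring round*.

The sequence of pairs $(m,w)$ depends only on $z$ and $d$. Since $m^2/3\le\binom m2\le m^2/2$ for $m\ge4$, both kinds of round preserve the inequalities
$$d^{-4}/3\le mw\le d^{-2}.$$
In particular, there are at most two consecutive growth rounds. After $j$ squaring rounds we have $m\ge3(4/3)^{2^j}$. So the total number $q$ of squaring rounds satisfies $2^q=O(\log d)$, and there are at most $3q$ rounds in all. Throughout, $m\le2d^6$, and hence $w\ge d^{-10}/6$.

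It remains to compare the true densities with $w$. For the current family, let $\zeta=\max_i|\log(\mu(X_i)/w)|$. Initially $\zeta=O(\delta)$. Suppose that $\zeta\le1$ has held so far. Then $\mu(V\setminus W)=O(qd^{-2})$ and $\sum_it_i=O(1/d)$. For the patterns $J$ used in this round, (3) therefore equals
$$(1+O(1/d))\,n\prod_{i\in J}t_i.$$
This is within a constant factor of $n$ times the new value of $w$, so it exceeds $nd^{-19}$. As no trial fails, the new value of $\zeta$ is at most $|J|\zeta+O(\delta)$. By induction, $\zeta=O(q2^q\delta)=o(1)$ throughout.

The final family has $m\ge2d^3$ sets of density $(1+o(1))w$, and its mass is at least $d^{-5}$. This is what we needed. ∎

*Proof of Proposition 2.* Assume the conclusions of Lemma 1, and let $\mathcal P$ be such a partition. Apply Lemma 2(iii) with $\nu=1/d$, then (i) with $M'=1/d$, and then (ii). This shows that $\mathcal P$ is $(\gamma\kappa d^2/3,\gamma)$-split, and hence $(d^{3/2},\gamma)$-split. By (iv), there is a family of closed sets with
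$$m=\lfloor d^{3/2}/2\rfloor,\qquad\mu(X_i)\le2d^{-3/2}\text{ for all }i,\qquad\text{mass at least }\gamma/4.\tag{4}$$

We claim that a.a.s. at least $n-n/\sqrt d$ patterns occur for every family satisfying (4). Fix such a family. Then $u_i\le2d^{-1/2}$ and $\sum_iu_i\ge\gamma d/8$. So the pattern of a given state has fewer than $\gamma d/16$ elements with probability at most $\mathrm e^{-\gamma d/64}$. It equals a given pattern with at least $\gamma d/16$ elements with probability at most
$$(2d^{-1/2})^{\gamma d/16}\le\mathrm e^{-2d}\le\mathrm e^{-d}/n.$$

Reveal the patterns one state at a time. Whatever the history, the next pattern repeats an earlier one with probability at most $2\mathrm e^{-\gamma d/64}$. The probability of at least $n/\sqrt d$ repeats is therefore at most
$$2^n\big(2\mathrm e^{-\gamma d/64}\big)^{n/\sqrt d}=\exp(-\Omega(n\sqrt d)).$$
There are at most $(m+1)^n=\exp(O(n\log d))$ families, so the claim follows.

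Thus $\mathcal P$ has at least $n-n/\sqrt d$ blocks, and the union $U$ of its non-singleton blocks has density at most $2/\sqrt d$. Let $x\in U$, and let $y\ne x$ lie in the same block. If $x\to x'$ with $x'\notin U$, then $\{x'\}$ is a block, so stability gives $y\to x'$. By Lemma 1(b), there are at most two such $x'$.

Hence every state of $U$ has at least $\gamma d-2\ge\gamma d/2$ successors in $U$. Since $\mu(U)\to0$, Lemma 1(c) with $\eta=\gamma/2$ forces $U=\varnothing$. ∎

### A.3 Proof of Theorem 3

Fix $\theta\in(0,\frac13)$. Call a set $X$ *light* if
$$d^{-20}\le\mu(X)\le(1-\theta)\log d/d.$$
For a light set, put $t=d\mu(X)$, $u=1-(1-p_{\rm t})^{|X|}$ and $v(X)=\min(u,1-u)$. Since $1-u=(1+o(1))\mathrm e^{-t}$, we have
$$v(X)\ge t/3\ \text{ if }t\le1,\qquad v(X)\ge d^{\theta-1}/2\ \text{ if }t\ge1.\tag{5}$$
In both cases $\mu(X)\log d=o(v(X))$, uniformly in $X$.

**Lemma 3.** *A.a.s. the following hold.*

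(a) *For every family of light sets with $\sum_iv(X_i)\ge50\log d$, more than $d^{20}$ patterns occur.*

(b) *Let $4\le m\le d^{20}$. For every family of $m$ sets whose sizes differ by at most a factor 2 and whose mass lies in $[(\log d)^2/(4d^2),\,1/d]$, at least $m^2/8$ patterns occur.*

*Proof.* (a) A family of light sets has at most $d^{20}$ members, so there are $\mathrm e^{o(n)}$ possible sequences of sizes. Fix one. It determines $\Sigma=\sum_iv(X_i)$, and we assume $\Sigma\ge50\log d$. By (2) and the observation after (5), there are $\mathrm e^{o(n\Sigma)}$ families with these sizes.

For each of them, a state has any given pattern with probability at most $\prod_i(1-v(X_i))\le\mathrm e^{-\Sigma}$. There are at most $2^{d^{40}}=\mathrm e^{o(n)}$ lists of $\lfloor d^{20}\rfloor$ patterns. A given list contains the patterns of all states with probability at most $(d^{20}\mathrm e^{-\Sigma})^n\le\mathrm e^{-n\Sigma/2}$. A union bound over sizes, families and lists proves (a).

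(b) Fix such a family, of mass $M$. Then $dM/(2m)\le t_i\le2dM/m\le\frac12$ and $\sum_iu_i\le1$. Hence $\prod_i(1-u_i)\ge\mathrm e^{-2}$, and each two-element pattern has probability at least $\mathrm e^{-2}(dM/(4m))^2$.

If fewer than $m^2/8$ patterns occur, then at least $\binom m2-m^2/8\ge m^2/4$ two-element patterns are absent. This has probability at most
$$2^{m^2}\exp(-\Omega(nd^2M^2))\le\exp\big(-\Omega(Mn(\log d)^2)\big),$$
where we used $d^2M\ge(\log d)^2/4$ and $m^2=o(Mn)$. By (2), the sum over all families, for the at most $nd^{20}$ values of $(m,M)$, tends to 0. ∎

*The upper bound.* Assume the conclusions of Theorem 2 and Lemmas 1 and 3. Let $\mathcal P$ be stable and not discrete, with $k$ blocks. By Theorem 2, all blocks have density greater than $d^{-20}$, so $k<d^{20}$. By Lemma 3(a), the light blocks satisfy $\sum v(B)<50\log d$. With (5), this gives the following.

- At most $d/((1-\theta)\log d)$ blocks are not light.
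- At most $100d^{1-\theta}\log d$ light blocks have density at least $1/d$.
- The remaining $k_0$ blocks have density below $1/d$, and total density at most $150\log d/d$.

We claim that $k_0<d^{2/3}$. Suppose otherwise. Sorting these $k_0$ blocks into $O(\log d)$ dyadic size classes, we find $m=\Omega(k_0/\log d)$ of them whose sizes differ by at most a factor 2. If $M$ is their total density, then $\mathcal P$ is $(m/2,M)$-split and $d^{-20}\le M\le150\log d/d$.

Apply Lemma 2(iii) with $\nu=(\log d/d)^2$. If the resulting second parameter exceeds $1/d$, reduce it to $1/d$ by Lemma 2(i). This loses at most a factor $(\log d)^2$ in the first parameter. Lemma 2(iv) now gives a family of $\Omega(k_0/(\log d)^3)$ closed sets, with sizes within a factor 2 of each other and with mass in $[\nu/4,1/d]$.

By Lemma 3(b), $k=\Omega(k_0^2/(\log d)^6)$. On the other hand, $k\le k_0+d\le2k_0^{3/2}$. Since $k_0^{1/2}\ge d^{1/3}$, these bounds contradict each other, which proves the claim.

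Hence $k\le\big((1-\theta)^{-1}+o(1)\big)d/\log d$. Taking $\theta$ small in terms of $\varepsilon$ proves the first statement.

*The lower bound.* Take $\theta=\varepsilon/3$ and $k=\lfloor(1-3\theta)d/\log d\rfloor$. It suffices to colour $V$ with $k$ colours so that every state has a successor of every colour. Then $\operatorname{Pre}(B)=V$ for each colour class $B$, so the colour partition and all its coarsenings are stable.

Write $\deg x$ for the out-degree of $x$. Put $\lambda=(1-2\theta)/k$ and $N=k\sum_x\mathrm e^{-\lambda\deg x}$. We have $\lambda\to0$ and $d\lambda\ge\frac{1-2\theta}{1-3\theta}\log d$, so
$$\mathbb E[\mathrm e^{-\lambda\deg x}]\le\exp(-d(1-\mathrm e^{-\lambda}))\le1/d.$$
Thus $\mathbb E[N]\le n/\log d$, and a.a.s. $N\le n/\sqrt{\log d}$. Fix a digraph satisfying this bound, Lemma 1(a), and Lemma 1(c) for $\eta=\theta\gamma/2$.

We first set aside a reserve $R\subseteq V$ in which every state $x$ has between $\frac12\theta\deg x$ and $2\theta\deg x$ successors. Put each state in $R$ independently with probability $\theta$. The requirement for $x$ fails with probability at most $\pi=2\mathrm e^{-\theta\gamma d/12}$. This event is mutually independent of the events for states that share no successor with $x$, that is, of all but at most $D=9d^2$ others. The Lovász local lemma states that all these events can be avoided if $\mathrm e\pi(D+1)\le1$, which holds here. So $R$ exists.

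Next, colour $V\setminus R$ uniformly at random. A *demand* is a pair $(x,i)$ such that $x$ has no successor of colour $i$. The expected number of demands is at most
$$k\sum_x(1-1/k)^{(1-2\theta)\deg x}\le N.$$
Fix a colouring with at most $N$ demands.

Consider a nonempty set $Q$ of demands. Let $X$ be the set of states occurring in $Q$, and let $Y$ be the set of their successors in $R$. Since $k=o(d)$ and $N=o(n)$, Lemma 1(c) gives
$$|Q|\le\min(k|X|,N)\le\beta\min(d|X|,n)<|Y|.$$
By Hall's theorem, we can assign to each demand $(x,i)$ its own successor of $x$ in $R$. Give that state colour $i$, and colour the rest of $R$ arbitrarily. Every state now has a successor of every colour. ∎

### A.4 Proof of Theorem 5

Put $\eta=\varrho/3$ and $b=\lceil8/\eta\rceil$. A.a.s. $|V_S|\ge\frac34\varrho n$ for all $S$, and we condition on such a labeling. Call a state *thin* if, for some $S$, it has fewer than $\eta d$ successors or fewer than $\eta d$ predecessors in $V_S$.

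*Thin states do not cluster.* We claim that a.a.s. no weakly connected set of at most $b+1$ states contains $b$ thin states. Fix a set $T$ of $j\le b+1$ states, an oriented spanning tree on $T$, and $b$ states of $T$. The tree is present with probability $p_{\rm t}^{j-1}$.

If $x\in T$ is thin, then it has fewer than $\eta d$ successors or predecessors in some $V_S\setminus T$. Each of these counts is binomial with mean at least $2\eta d$. So the latter event has probability at most $2^{|A|+1}\mathrm e^{-\eta d/4}=O(n^{-\eta/4})$. For different $x\in T$, these events depend on disjoint sets of transitions, none of which lies inside $T$. The expected number of offending configurations is therefore
$$\sum_{j\le b+1}O\big(n^jp_{\rm t}^{j-1}n^{-b\eta/4}\big)=O(d^b/n)\to0.$$

This proves the claim. Consequently, every state has fewer than $b$ thin neighbours. Moreover, every weak component of the subgraph induced by the thin states has fewer than $b$ states.

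*The other states.* Let $W_S$ be the set of non-thin states with label $S$. Non-thin states exist, since every state has at least $\gamma d>b$ successors. Each non-thin state has at least $\eta d-b\ge\eta d/2$ successors and predecessors in every $W_S$.

Let $x,y\in W_S$. By Lemma 1(c), applied with $\eta/2$, the states reachable from $x$ within $W_S$ have density greater than a constant $\beta>0$. The same holds for the states that reach $y$ within $W_S$. A.a.s. there is a transition from any set of density at least $\beta$ to any such set, because the probability of a counterexample is at most $4^n\mathrm e^{-\beta^2dn}$. So every $W_S$ induces a strongly connected subgraph.

*The equivalence.* Decorate each thin state $x$ with $\ell(x)$ and with the set $\{S:x\in\operatorname{Pre}(W_S)\}$. Define $\approx$ as follows. Each $W_S$ is one class. Two thin states are equivalent if some decoration-preserving isomorphism between their thin components maps one to the other. The components have fewer than $b$ states, so the number of classes is bounded by a constant $C$ depending only on $b$ and $|A|$.

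Equivalent states have the same label. If $x\approx y$ are thin, then every transition $x\to x'$ is matched by a transition $y\to y'$ with $x'\approx y'$. This follows from the isomorphism if $x'$ is thin, and from the decoration otherwise. Matching paths step by step shows that thin pairs satisfy the conditions of a divergence-sensitive stutter bisimulation. Pairs in $W_S$ satisfy them because $W_S$ is strongly connected and each of its states has a successor in $W_S$. Hence $\approx$-equivalent states are stuttering equivalent.

Finally, the relation
$$\approx\ \cup\ \{(x,y):y\in W_{\ell(x)}\}$$
is a simulation. Thin $\approx$-pairs were treated above. If $y\in W_{\ell(x)}$, then any transition $x\to x'$ is matched by a transition from $y$ into $W_{\ell(x')}$. Since $\approx$ is symmetric, $\approx$-equivalent states are also simulation equivalent. Both equivalences therefore have at most $C$ classes. ∎
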